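# A short proof of anytime convergence for the Laplacian-nonsmooth-gradient dynamics in economic dispatch

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper gives an elementary proof of the theorem of Cherukuri and Cortés that the Laplacian-nonsmooth-gradient dynamics solves the economic dispatch problem. As in their work, the costs are convex and continuously differentiable, the digraph is strongly connected and weight-balanced, and the initial allocation is feasible. A rounding argument shows that the total violation of the generator limits cannot increase near the feasibility set. A scalar differential inequality then gives convergence. No Lagrange multipliers, exact penalty theorem, or invariance principle are needed. The proof only requires the penalty weight to exceed twice the largest absolute marginal cost over the feasibility set, a condition that is weaker than the original one and does not involve the graph. It also shows that the cost gap after time $t$ is $O(1/t)$.**

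## I. Introduction

In the economic dispatch (ED) problem, generators with limited capacity share a prescribed load at the least total cost. A distributed method for this task is especially useful when it is *anytime*: its state is always feasible and its cost never goes up, so it can be stopped whenever an allocation is needed. Cherukuri and Cortés [1] obtained such a method by adding a nonsmooth penalty to each local cost and applying the graph Laplacian to the resulting subgradients. Their main result, [1, Theorem 5.4], says that for a sufficiently heavy penalty every trajectory with a feasible initial condition converges to the set of optimal allocations. Our goal is to prove this theorem, and the anytime property, directly from the definition of a subgradient.

*Literature review:* Allocating a resource according to differences of marginal costs goes back to the center-free algorithms of [2], see also [3]. The treatment of generator limits in [1] has three parts. First, a case analysis of the Karush-Kuhn-Tucker conditions bounds the multipliers, so that an exact penalty theorem applies. Second, feasibility is established by contradiction, propagating a violated limit from neighbor to neighbor. This step imposes a graph-dependent bound on the penalty parameter. Third, the LaSalle Invariance Principle for differential inclusions yields convergence.

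The only other proof we know is contained in [4, Theorem 4.1], whose dynamics reduces to that of [1] once the load is met. That theorem allows arbitrary initial conditions and already uses the graph-independent bound adopted here. It relies on the exact penalty result of [1], a refined invariance principle, and a separate boundedness argument, and it does not assert that the limits hold along the way. Recent variants with smooth penalties, such as [5], preserve the load but not the limits.

The tools we use are classical. The chain rule for convex functions is found in [6, Lemme 3.3]. Testing a diffusion equation against a monotone function of the diffusing quantity is a standard device of $L^1$ theory [7], and the $\ell^1$ theory on undirected graphs is developed in [8]. The related fact that symmetric convex functions do not increase under weight-balanced consensus appears in [9]. Our estimate of the cost gap is the continuous-time form of a familiar gradient descent argument, used for smooth resource allocation in [10, Theorem 1].

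*Statement of contributions:* Under the hypotheses of [1], recalled in Section III, we give a self-contained proof in two steps. The first rests on the observation that, near the feasibility set, rounding a scaled subgradient of the penalized cost gives a subgradient of the penalty alone. Weight balance then shows in one line that the penalty cannot grow. The second step compares the trajectory with an optimal allocation. Both lie in the set where the penalty vanishes, so we never need to know that the penalty is exact. Two by-products, which we have not found in the literature, are invariance of the feasibility set under the graph-independent bound and an explicit $O(1/t)$ estimate of the cost gap. The rate of this dynamics is left as future work in [1].

*Organization:* Section II proves the basic facts that we need, and Section III describes the problem and the dynamics. Section IV contains the proof. Section V discusses the hypotheses, and Section VI concludes.

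## II. Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\mathbf 1_n$ for the vector of ones, and $\bar x=\frac1n\mathbf 1_n^\top x$ for the average of $x\in\mathbb R^n$. Inequalities between vectors are componentwise, and $[u]^+=\max\{0,u\}$.

### A. Graph theory

A digraph on $n\ge2$ vertices with weights $a_{ij}\ge0$ has an edge $(i,j)$ when $a_{ij}>0$. Its Laplacian acts by $(\mathsf Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The digraph is *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case,

$$\mathbf 1_n^\top\mathsf Lw=\sum_{i,j}a_{ij}(w_i-w_j)=0\quad\text{for all }w\in\mathbb R^n.\tag{1}$$

Subtracting (1), with $w_i=x_i^2/2$, from $x^\top\mathsf Lx=\sum_{i,j}a_{ij}x_i(x_i-x_j)$ gives

$$x^\top\mathsf Lx=\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2 .$$

This form is unchanged when a multiple of $\mathbf 1_n$ is added to $x$. Hence

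$$x^\top\mathsf Lx\ge\lambda\,\|x-\bar x\mathbf 1_n\|_2^2,\tag{2}$$

where $\lambda=\min\{y^\top\mathsf Ly\mid\bar y=0,\ \|y\|_2=1\}\ge0$. If the digraph is also strongly connected, the form vanishes only on multiples of $\mathbf 1_n$, and so $\lambda>0$. In the notation of [1], $\lambda=\frac12\lambda_2(\mathsf L+\mathsf L^\top)$.

### B. Nonsmooth analysis

A convex function $g:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and its generalized gradient is the subdifferential

$$\partial g(x)=\{\xi\mid g(y)\ge g(x)+\xi^\top(y-x)\text{ for all }y\}.$$

If $g(x)=\sum_ig_i(x_i)$, then $\xi\in\partial g(x)$ exactly when each $\xi_i$ lies between the left and right derivatives of $g_i$ at $x_i$.

*Lemma 2.1: (Chain rule):* Let $g:\mathbb R^n\to\mathbb R$ be convex and let $t\mapsto x(t)$ be locally absolutely continuous. Then $g\circ x$ is locally absolutely continuous and, for almost all $t$,

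$$\frac{d}{dt}g(x(t))=\xi^\top\dot x(t)\quad\text{for every }\xi\in\partial g(x(t)).$$

*Proof:* The first claim holds because $g$ is locally Lipschitz. Take an interior time $t$ at which $x$ and $g\circ x$ are differentiable, and any $\xi\in\partial g(x(t))$. The function $s\mapsto g(x(s))-\xi^\top x(s)$ has a minimum at $s=t$, so its derivative there is zero. ■

## III. Problem statement

Let $n\ge2$ generators communicate over a strongly connected, weight-balanced digraph. (With one generator there is nothing to prove.) Unit $i$ produces $P_i$ at a cost $f_i(P_i)$, where $f_i:\mathbb R\to\mathbb R$ is convex and continuously differentiable. Given a load $P_l$ and limits $P^m,P^M\in\mathbb R^n$, the ED problem asks to minimize $f(P)=\sum_if_i(P_i)$ over

$$\mathcal F=\{P\in\mathbb R^n\mid\mathbf 1_n^\top P=P_l,\ P^m\le P\le P^M\}.$$

We assume that this compact set is nonempty. Let $D$ be its Euclidean diameter, $f^*$ the optimal cost, and

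$$\gamma=\max_{P\in\mathcal F}\|\nabla f(P)\|_\infty .$$

The total violation of the limits is the convex function

$$V(P)=\sum_{i=1}^nV_i(P_i),\qquad V_i(u)=[u-P_i^M]^++[P_i^m-u]^+ .$$

For $\epsilon>0$, put $f^\epsilon=f+\frac1\epsilon V$. The Laplacian-nonsmooth-gradient dynamics of [1] is

$$\dot P\in-\mathsf L\,\partial f^\epsilon(P).\tag{3}$$

A trajectory is a locally absolutely continuous curve, defined on a maximal interval starting at $t=0$, such that for almost all $t$

$$\dot P(t)=-\mathsf L\zeta(t)\quad\text{for some }\zeta(t)\in\partial f^\epsilon(P(t)).$$

We only use $\zeta(t)$ at one time instant at a time, so its measurability plays no role. The right-hand side of (3) is locally bounded and upper semicontinuous, with nonempty, compact, convex values. For such inclusions, a trajectory exists from every point, and one that remains in a compact set is defined on $[0,\infty)$ [11, §7].

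Our only condition on the penalty parameter is

$$\epsilon\gamma<\tfrac12 .\tag{4}$$

The hypothesis of [1, Theorem 5.4] is

$$\epsilon\gamma<\frac12\cdot\frac{\min\{a_{ij}\mid a_{ij}>0\}}{\max_i\sum_ja_{ij}} .\tag{5}$$

The last fraction is at most one, so (5) implies (4).

## IV. Feasibility and convergence of the dynamics

We first show that the penalty is itself a Lyapunov function near $\mathcal F$.

*Lemma 4.1: (Trajectories remain feasible):* If (4) holds, every trajectory of (3) with $P(0)\in\mathcal F$ stays in $\mathcal F$, and is therefore defined on $[0,\infty)$.

*Proof:* By (1), $\mathbf 1_n^\top P(t)$ is constant, so it suffices to show that $V(P(t))=0$. By (4), the open set

$$U=\{P\in\mathbb R^n\mid\epsilon\|\nabla f(P)\|_\infty<\tfrac12\}$$

contains $\mathcal F$. Let $r(u)$ be the element of $\{-1,0,1\}$ nearest to $u$, with ties resolved in favor of $0$.

Take $P\in U$ and $\zeta\in\partial f^\epsilon(P)$, and set $\sigma_i=r(\epsilon\zeta_i)$. Since $V_i$ is piecewise affine with slopes in $\{-1,0,1\}$, the interval $\partial V_i(P_i)$ has its endpoints in $\{-1,0,1\}$. The number

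$$\epsilon\zeta_i\in\epsilon f_i'(P_i)+\partial V_i(P_i)$$

is at distance less than $\frac12$ from this interval, so it rounds into it. Thus $\sigma\in\partial V(P)$.

Next, put $w_i=\int_0^{\zeta_i}r(\epsilon u)\,du$. Because $r$ is nondecreasing, $w_i-w_j\le\sigma_i(\zeta_i-\zeta_j)$ for all $i,j$. By Lemma 2.1 and (1), at almost every time at which the trajectory is in $U$,

$$\frac{d}{dt}V(P(t))=-\sigma^\top\mathsf L\zeta=-\sum_{i,j}a_{ij}\sigma_i(\zeta_i-\zeta_j)\le-\sum_{i,j}a_{ij}(w_i-w_j)=0 .$$

Hence $V(P(T))=0$, that is, $P(T)\in\mathcal F$, whenever the trajectory is in $U$ on $[0,T)$. Since $\mathcal F\subset U$, there can be no first exit time from $U$. So $P(T)\in\mathcal F$ for all $T$. ■

The next result contains [1, Theorem 5.4] and the anytime property.

*Theorem 4.2: (Anytime convergence to the optimal allocations):* In the setting of Section III, let $\epsilon$ satisfy (4), as it does under (5). Then every trajectory of (3) starting in $\mathcal F$ remains in $\mathcal F$, has nonincreasing cost, and converges to the set of solutions of the ED problem. Moreover,

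$$f(P(t))-f^*\le\frac{D^2}{\lambda t}\quad\text{for all }t>0.\tag{6}$$

*Proof:* Fix a solution $P^*$. By Lemma 4.1, $P(t)\in\mathcal F$ for all $t\ge0$. Since $f^\epsilon=f$ on $\mathcal F$, the cost gap satisfies

$$e(t):=f(P(t))-f^*=f^\epsilon(P(t))-f^\epsilon(P^*)\ge0 .$$

For almost all $t$, Lemma 2.1 and (2) give

$$\dot e=-\zeta^\top\mathsf L\zeta\le-\lambda\|\zeta-\bar\zeta\mathbf 1_n\|_2^2,$$

so $e$ is nonincreasing. The subgradient inequality and $\mathbf 1_n^\top(P-P^*)=0$ give

$$e\le\zeta^\top(P-P^*)=(\zeta-\bar\zeta\mathbf 1_n)^\top(P-P^*)\le D\,\|\zeta-\bar\zeta\mathbf 1_n\|_2 .$$

Together, these yield $D^2\dot e\le-\lambda e^2$. If $e(t)=0$, then (6) is trivial. Otherwise $D>0$ and $e\ge e(t)>0$ on $[0,t]$. There, $1/e$ has derivative at least $\lambda/D^2$ almost everywhere, and integration gives (6).

By (6), every limit point of the trajectory is a point of $\mathcal F$ with cost $f^*$. Since $\mathcal F$ is compact, the distance from $P(t)$ to the set of solutions tends to zero. ■

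## V. Discussion of the hypotheses

The proof is now complete. We add two consequences of the same argument and an example concerning (4).

*Remark 5.1: (Switching digraphs):* Lemma 4.1 does not use connectivity, and neither $V$ nor (4) depends on the weights. The lemma therefore holds when the digraph switches among arbitrary weight-balanced ones, finitely often in each bounded time interval. With $\lambda(t)\ge0$ denoting the constant in (2) at time $t$, the proof of Theorem 4.2 gives

$$\big(f(P(t))-f^*\big)\int_0^t\lambda(s)\,ds\le D^2 .$$

Convergence follows whenever the integral diverges. •

*Remark 5.2: (Dispatch without generator limits):* The argument also proves [1, Theorem 4.1], in which the limits are absent, $f$ is radially unbounded, and $\dot P=-\mathsf L\nabla f(P)$. By (1) and (2), a trajectory that initially meets the load stays in the compact set

$$K=\{P\mid\mathbf 1_n^\top P=P_l,\ f(P)\le f(P(0))\},$$

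which contains all optimal allocations. The proof of Theorem 4.2 then applies with $f$ and $K$ in place of $f^\epsilon$ and $\mathcal F$. •

*Example 5.3: (The constant in (4) cannot be increased):* Fix $\gamma>0$ and $\epsilon>1/(2\gamma)$. Take two units with $a_{12}=a_{21}=1$, $P^m=(0,0)$, $P^M=(1,3)$, and $P_l=2$. Let $f_1(u)=\gamma(4-u)$ and $f_2(u)=\gamma(1+u)$ on $[0,3]$, extended to nonnegative, convex, continuously differentiable functions on $\mathbb R$. The only optimal allocation is $(1,1)$.

Put $v=2\gamma-1/\epsilon>0$. The curve $P(t)=(1+vt,\,1-vt)$ solves (3) for $0\le t<1/v$, with $\zeta=(1/\epsilon-\gamma,\ \gamma)$. It starts at $(1,1)$ and leaves $\mathcal F$ at once. Along it, $f^\epsilon(P(t))=f^*-v^2t$. Since $f^\epsilon$ is nonincreasing along every trajectory, no continuation of this curve converges to $(1,1)$. Thus both feasibility and convergence can fail when $\epsilon\gamma>\frac12$. •

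## VI. Conclusions

We have proved the anytime convergence of the Laplacian-nonsmooth-gradient dynamics from a feasible initial allocation, for continuously differentiable convex costs on strongly connected, weight-balanced digraphs. The argument uses the chain rule and three instances of the balance identity (1): one conserves the load, one keeps the penalty at zero, and one makes the cost decrease. It requires only $\epsilon\gamma<\frac12$ and bounds the cost gap by $D^2/(\lambda t)$. The rounding step depends on the separable form of the limits, and it would be interesting to find a substitute for constraints that couple several units.

## References

Result numbers in [1], [4], and [10] refer to the preprint versions.

[1] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, pp. 226–237, 2015.

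[2] Y. C. Ho, L. D. Servi, and R. Suri, "A class of center-free resource allocation algorithms," *Large Scale Systems*, vol. 1, pp. 51–62, 1980.

[3] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *Journal of Optimization Theory and Applications*, vol. 129, no. 3, pp. 469–488, 2006.

[4] A. Cherukuri and J. Cortés, "Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment," *Automatica*, vol. 74, pp. 183–193, 2016. arXiv:1409.4382.

[5] M. Doostmohammadian and S. Pequito, "Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization," arXiv:2610.24421, 2026.

[6] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[7] H. Brézis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *Journal of the Mathematical Society of Japan*, vol. 25, no. 4, pp. 565–590, 1973.

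[8] D. Bianchi, A. G. Setti, and R. K. Wojciechowski, "The generalized porous medium equation on graphs: existence and uniqueness of solutions with $\ell^1$ data," arXiv:2112.01733, 2021.

[9] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[10] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," *Systems & Control Letters*, vol. 99, pp. 57–63, 2017. arXiv:1507.07850.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
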